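# The Price of Stale Values in Magnetic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This work examines magnetic mirror descent (MMD) when it is fed stale values: a table of recently observed losses, reused every round without importance weights. Sokota et al. (2023) found, without analysis, that this biased estimator generally outperformed their unbiased ones. We ask when it is sound, and prove the following.

1. With the Tsallis mirror map of exponent $\theta$, the best achievable regret has order $T^{\max(1/2,\theta)}$. With a constant stepsize and no magnet, it has order $T^{1/(2-\theta)}$. At $\theta=1/2$, MMD attains the minimax rate $\sqrt{KT}$.
2. With negative entropy, every schedule has regret $\Omega(T/\log T)$, and self play can converge to an exploitable profile.
3. With the log barrier, it suffices in extensive-form games to remember the last outcome of each action. This gives regret $\tilde O(\sqrt T)$, or an anytime last-iterate rate of $O(t^{-1/4})$ with no logarithmic factor.

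## 1 Introduction

This work concerns a side experiment in the paper that introduced MMD (Sokota et al., 2023, Appendices G.2 and H.2). To run MMD from sampled play, the authors tried two importance-weighted estimators and a third that they call biased Q-values. The third moves the value of the played action halfway toward the observed payoff, leaves the other values alone, and passes the whole table to MMD. It generally did best in their Nash equilibrium experiments. Yet an entry of the table may be arbitrarily old, and an action that looks bad is rarely tried again.

We ask what stale values cost in the worst case. Their accumulated bias turns out to be governed by the variation of the inverse action probabilities. The mirror map determines how large this variation can be, and the magnet supplies negative regret that can cancel it. This leads to matching upper and lower bounds for all Tsallis maps and for entropy. It also gives the magnet a second role: introduced to stabilize the last iterate, here it improves the exponent of the regret.

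We then extend the estimator to game trees and prove last-iterate convergence after $O(\varepsilon^{-4})$ episodes. The best bound we know for dynamics driven by unweighted running averages is $\tilde O(\varepsilon^{-8})$ (Chen et al., 2024). Even with importance weights, the anytime $t^{-1/4}$ guarantees of Fiegel et al. (2025; 2026) carry logarithmic factors.

## 2 Background

### 2.1 Problem Settings and Solution Concepts

A player with perfect recall faces a finite tree of decision points $h$. We assume the tree has a single root, inserting a one-action root if needed. A *sequence* is a pair $\sigma=(h,a)$, and $p(h)$ is the sequence leading to $h$, with $p(\text{root})=\varnothing$. There are $N$ sequences and at most $H$ decisions per episode. Policies are written in sequence form:
$$\mathcal X=\Big\{x\ge0:\ \textstyle\sum_a x(h,a)=x(p(h))\text{ for all }h\Big\},\qquad x(\varnothing)=1 .$$
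The vertices of $\mathcal X$ are the pure plans.

Playing $\sigma$ produces an *outcome*: either a child decision point, or the end of the episode with a total loss $Y\in[0,1]$. Before episode $t$, the environment chooses an outcome distribution for each $\sigma$, possibly using the past. The player sees only its own trajectory.

Let $c_t(h)$ be the product of the environment's transition probabilities on the way to $h$. Set
$$\ell_t(h,a)=c_t(h)\,\mathbb E\big[Y\,\mathbf 1\{\text{the episode ends right after }(h,a)\}\mid (h,a)\text{ is played}\big].$$
The expected loss of $x$ is $\langle\ell_t,x\rangle$, and the regret is
$$R_T=\max_{v\in\mathcal X}\ \mathbb E\sum_{t=1}^T\langle \ell_t,x_t-v\rangle .$$
A single decision point with $K$ actions is an adversarial bandit.

In a two-player zero-sum (2p0s) game, each player is part of the other's environment. Their expected losses are $f(x,y)$ and $1-f(x,y)$. For $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, define
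$$\operatorname{gap}(z)=\max_{y'}f(x,y')-\min_{x'}f(x',y).$$
This function is convex, takes values in $[0,1]$, and vanishes exactly at Nash equilibria.

### 2.2 Notation

Products, quotients and powers of vectors are coordinatewise. We write $g\perp\mathcal X$ if $\langle g,\cdot\rangle$ is constant on $\mathcal X$. The expectation $\mathbb E_t$ conditions on everything determined before episode $t$ is played. The Bregman divergence of $\psi$ is $B_\psi$. We use three kinds of mirror map:

- the log barrier $-\sum\log x(\sigma)$;
- the Tsallis map $-\frac1\theta\sum x(a)^\theta$, for $0<\theta<1$;
- negative entropy $\sum x(a)\log x(a)$.

## 3 Algorithms and Theory

Section 3.1 treats a single decision point. Section 3.2 treats trees and self play. Proofs are in the appendices.

### 3.1 Regret Analysis

Fix $\beta\in[1/2,1]$ and start from $m_0\equiv1/2$. After playing $A_t$ and observing the loss $Y_t$, set
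$$m_t(A_t)=(1-\beta)\,m_{t-1}(A_t)+\beta Y_t,\qquad m_t(a)=m_{t-1}(a)\quad\text{for }a\ne A_t .$$
Sokota et al. use $\beta=1/2$. The choice $\beta=1$ keeps only the last observed loss.

**Algorithm 3.1 (MMD with stale values).** Start at the magnet $x_1=\arg\min_{\mathcal X}\psi$. In episode $t$, play $x_t$, update the table, and set
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta_t\big(\langle m_t,x\rangle+\alpha_t\psi(x)\big)+B_\psi(x;x_t).$$

A *schedule* is a deterministic sequence of stepsizes $\eta_t>0$ and temperatures $\alpha_t\ge0$.

**Theorem 3.2.** *With the Tsallis map at $\theta=1/2$, $\eta=1/(2\sqrt T)$ and $\alpha=4/\sqrt T$, Algorithm 3.1 has $R_T\le10\sqrt{KT}$ in every $K$-action environment.*

This is optimal up to the constant. For $K\ge2$, every algorithm has regret at least $\frac1{20}\min(\sqrt{KT},T)$ in some environment (Auer et al., 2002). The next theorem shows how the result depends on the mirror map and on the magnet.

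**Theorem 3.3.** *Let $K=2$, and tune Algorithm 3.1 to minimize its worst-case regret at horizon $T$. As $T\to\infty$, this regret has the following order, with constants depending only on the mirror map.*

| Mirror map | No magnet, best constant $\eta$ | Best schedule $(\eta_t,\alpha_t)$ |
|---|---|---|
| Tsallis, $0<\theta\le1/2$ | $\Theta(T^{1/(2-\theta)})$ | $\Theta(\sqrt T)$ |
| Tsallis, $1/2<\theta<1$ | $\Theta(T^{1/(2-\theta)})$ | $\Theta(T^{\theta})$ |
| Negative entropy | $\Theta(T/\log T)$ | $\Theta(T/\log T)$ |

*Every upper bound is attained with constant hyperparameters and holds for each fixed $K$.*

The threshold at $1/2$ has a short explanation. An observation of action $a$ stays in the table for about $1/x(a)$ rounds, so waiting does the job of an importance weight. An error arises when $1/x(a)$ changes during the wait, and it costs about $\eta\,x(a)^{-\theta}$ per round. The magnet refunds $\alpha\,x(a)^{\theta-1}$ per round. For rare actions, the refund keeps pace with the error exactly when $\theta\le1/2$.

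### 3.2 Application to Two-Player Zero-Sum Games

The failure of entropy does not require an adversarial environment.

**Proposition 3.4.** *Let both players run Algorithm 3.1 with negative entropy and a common schedule. There is $c>0$ such that, for infinitely many $t$, some $2\times2$ game has $\mathbb E\operatorname{gap}(z_t)\ge c/\log t$.*

*If $\eta_t$ and $\alpha_t$ are both proportional to $1/\sqrt t$, then in the game with loss matrix $\begin{pmatrix}1/2&0\\0&1\end{pmatrix}$ we have $\operatorname{gap}(z_t)\to1/2$ with positive probability.*

The schedules in the sampled Nash experiments of Sokota et al. have this form.

In a tree, we replace the table by a *last-outcome model* $M$, as in tabular Dyna-Q (Sutton & Barto, 2018). It stores the most recent outcome $M(\sigma)$ of each sequence, initially "end with loss $1/2$." Let $L(\sigma)$ be the stored loss, with $L(\sigma)=0$ if $M(\sigma)$ is a decision point.

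A decision point and its sequences are *active* if they can be reached from the root along stored outcomes. The loss vector of the model is
$$m(\sigma)=L(\sigma)\,\mathbf 1\{\sigma\text{ is active}\}.$$
A pure plan follows exactly one active path, so $\langle m,v\rangle\in[0,1]$ on $\mathcal X$. Algorithm 3.1 now uses the vector $m_t$ of the model $M_t$ obtained after episode $t$. In trees we set $\beta=1$. For a single decision point we continue to allow any $\beta\in[1/2,1]$, with $L=m$.

Let $\operatorname{cut}(\sigma)$ be the deepest proper ancestor of $\sigma$ whose stored outcome leads away from $\sigma$. For active $\sigma$, let $\operatorname{cut}(\sigma)=\varnothing$. Define
$$U(M,x)(\sigma)=L(\sigma)\Big(\frac1{\beta\,x(\sigma)}-\frac1{x(\operatorname{cut}\sigma)}\Big),\qquad\text{so that }0\le x\,U(M,x)\le2 .$$

**Lemma 3.5.** *In every environment,*
$$\mathbb E_t\big[m_t+U(M_t,x_t)-U(M_{t-1},x_t)\big]=\ell_t .$$

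So the stale vector is unbiased up to a term that would telescope if the policy stood still. The algorithm never computes $U$. For a single decision point, the bracket is an importance-weighted estimator with baseline $m_{t-1}$, the kind that Sokota et al. compared with their biased one.

**Theorem 3.6.** *Let $T\ge2$. With the log barrier, $\alpha=0$ and $\eta=\sqrt{N\log T/(6H^2T)}$, Algorithm 3.1 satisfies, in every environment,*
$$R_T\le5H\sqrt{NT\log T}+5N .$$

The log barrier is therefore the only one of our mirror maps that reaches $\tilde O(\sqrt T)$ with a constant stepsize and no magnet. Adding the magnet makes the last iterate converge.

**Theorem 3.7.** *There are absolute constants $\kappa$ and $C$ such that the following holds. Consider a 2p0s game with perfect recall in which the two players have $N$ sequences in total. Let both run Algorithm 3.1 with the log barrier and*
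$$n_t=t+\kappa^4N^3,\qquad\alpha_t=(Nn_t)^{-1/4},\qquad\eta_t=\kappa\,(N/n_t)^{3/4}.$$
*Then, for every $t\ge1$,*
$$\sqrt{\mathbb E\operatorname{gap}(z_t)^2}\le C\,(N^3/t)^{1/4}.$$

The players share only the schedule. They sample on policy, without common randomness or a known horizon. The proof compares $z_t$ with a noiseless proximal trajectory instead of the path of regularized equilibria, so that annealing contributes no tracking error.

### 3.3 Summary

Stale values can replace importance weights if the mirror map keeps revisiting actions that look bad. Softmax policies abandon such actions too quickly, whatever the schedule. Tsallis policies with $\theta\le1/2$ revisit them often enough when the magnet is present. Log-barrier policies do so even without it.

## 4 Related Work

**Bandits without importance weights.** Zimmert & Marinov (2024) obtain $\tilde O(\sqrt{KT})$ regret from a Prod-type update on the current loss, without importance weighting. Our question concerns mirror descent on a table of old losses, and Theorem 3.2 has no logarithm. Estimating an inverse probability by a waiting time is the idea of geometric resampling (Neu & Bartók, 2013), where the wait is simulated under a frozen policy. Wei & Luo (2018) use last observed losses with the log barrier, but correct them by importance weights.

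**Mirror maps and negative regret.** Minimax regret with Tsallis maps goes back to Audibert & Bubeck (2009). Paying for estimation error with negative regret is familiar from increasing learning rates (Agarwal et al., 2017; Lee et al., 2020). The mechanism behind our lower bounds is the hot stove effect of Denrell & March (2001).

**Payoff-based learning in games.** Leslie & Collins (2003) combine running averages with smoothed best responses. For such dynamics, Chen et al. (2024) prove a sample complexity bound exponential in $1/\varepsilon$, and $\tilde O(\varepsilon^{-8})$ after adding forced exploration. They average at a rate that vanishes with $\varepsilon$, whereas our $\beta$ is constant.

**Last iterates with importance weights.** In matrix games, Fiegel et al. (2025) obtain root-mean-square rate $t^{-1/4}$ either at a known horizon, or at all times with shared randomness and a factor $\sqrt{\log t}$. Their dependence on the dimension is better than ours.

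Closest to Theorem 3.7 is Fiegel et al. (2026), who use the same barrier and the same schedule exponents, also in trees. They prove $O(t^{-1/4}\log(t/\delta))$ for all $t$ simultaneously, with probability $1-\delta$. Our guarantee is in mean square, has no logarithm, and needs no importance weights.

**Trees and stochastic approximation.** Regret $\tilde O(\sqrt T)$ from trajectory feedback was obtained with importance weights by Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023). Lemma 3.5 solves a Poisson equation, a standard device for Markovian noise (Benveniste et al., 1990). The solution here does not depend on the environment, which is why it applies against an adversary.

## 5 Conclusion

We determined the worst-case cost of stale values for MMD with Tsallis and entropy mirror maps. We also showed that one remembered outcome per action suffices for learning extensive-form games.

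Our regret bounds hold in expectation against a fixed comparator, and the tree update requires solving a convex program in sequence form. We do not claim that Theorem 3.7, or the dependence on $H$ in Theorem 3.6, is optimal. We ran no experiments.

# Appendices

All our mirror maps keep the iterates positive. The optimality condition of Algorithm 3.1 is therefore
$$\nabla\psi(x_{t+1})-\nabla\psi(x_t)+\eta_t\big(m_t+\alpha_t\nabla\psi(x_{t+1})\big)\perp\mathcal X.\tag{1}$$
By the three-point identity, every $v\in\mathcal X$ with $\psi(v)<\infty$ satisfies
$$\langle m_t,x_{t+1}-v\rangle\le\frac{B_\psi(v;x_t)-B_\psi(v;x_{t+1})}{\eta_t}+\alpha_t\langle\nabla\psi(x_{t+1}),v-x_{t+1}\rangle.\tag{2}$$
Since $\nabla\psi(x_1)\perp\mathcal X$, we also have $B_\psi(v;x_1)=\psi(v)-\psi(x_1)$.

## A Proofs for a Single Decision Point

### A.1 Supporting Lemmas

Put $w_t=-\nabla\psi(x_t)$. For Tsallis maps put $k=1/(1-\theta)$, so that $1/x_t=w_t^k$. For two actions $a,b$, condition (1) shows that $d_t=w_t(a)-w_t(b)$ satisfies
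$$d_1=0,\qquad d_{t+1}=\frac{d_t+\eta_t\,(m_t(a)-m_t(b))}{1+\eta_t\alpha_t}.\tag{3}$$

**Lemma A.1.** *With constant hyperparameters, $\alpha|d_t|\le1$ and $\|w_{t+1}-w_t\|_\infty\le2\eta$.*

*Proof.* The first claim follows from (3) by induction. It gives
$$|d_{t+1}-d_t|=\eta\,|m_t(a)-m_t(b)-\alpha d_{t+1}|\le2\eta .$$
So any two coordinates of $w_{t+1}-w_t$ differ by at most $2\eta$. This vector has a nonnegative and a nonpositive coordinate, because both policies sum to one. ∎

**Lemma A.2.** *For every schedule,*
$$\Big|\,\mathbb E\sum_{t\le T}\langle x_t,\ell_t-m_{t-1}\rangle\Big|\le K.\tag{4}$$
*With constant hyperparameters, the regret against action $i$ is at most*
$$2K+\frac{B_\psi(e_i;x_1)}\eta+\sum_{t<T}\mathbb E\Big[\alpha\langle w_{t+1},x_{t+1}-e_i\rangle+2\Big(\frac1{x_{t+1}(i)}-\frac1{x_t(i)}\Big)_+\Big].$$

*Proof.* The update of the table gives
$$\mathbb E_t[m_t-m_{t-1}]=\beta\,x_t\,(\ell_t-m_{t-1}).\tag{5}$$
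Summing over actions and rounds proves (4), since $|m_T-m_0|\le1/2$ and $1/\beta\le2$.

Next, divide coordinate $i$ of (5) by $\beta x_t(i)$ and sum by parts:
$$\mathbb E\sum_{t\le T}\big(m_{t-1}(i)-\ell_t(i)\big)=\frac1\beta\,\mathbb E\Big[\frac K2-\frac{m_T(i)}{x_T(i)}+\sum_{t<T}m_t(i)\Big(\frac1{x_{t+1}(i)}-\frac1{x_t(i)}\Big)\Big].$$
The remaining part of the regret is $\mathbb E\sum_{t\le T}\langle m_{t-1},x_t-e_i\rangle$. Its first term vanishes because $m_0$ is constant, and (2) bounds the others. ∎

### A.2 Proof of Theorem 3.2 and the Upper Bounds of Theorem 3.3

For a Tsallis map, let $\bar w=K^{1-\theta}$. Then $\langle w_t,x_t\rangle=\sum_a x_t(a)^\theta\le\bar w$ and $B_\psi(e_i;x_1)\le\bar w/\theta$. Lemma A.1 and convexity of $w\mapsto w^k$ give
$$\big(1/x_{t+1}(i)-1/x_t(i)\big)_+\le2k\eta\,w_{t+1}(i)^{k-1}.$$
Let $i$ attain the maximum in $R_T$, and write $w=w_{t+1}(i)$. Lemma A.2 becomes
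$$R_T\le2K+\frac{\bar w}{\theta\eta}+\sum_{t<T}\mathbb E\big[\alpha\bar w-\alpha w+4k\eta\,w^{k-1}\big].\tag{6}$$

**The case $\theta=1/2$.** Here $k=2$ and $\alpha=8\eta$, so the last two terms cancel. We get $R_T\le2K+8\sqrt{KT}$. Together with $R_T\le T$, this proves Theorem 3.2.

**The case $\theta<1/2$.** Since $1<k<2$, we have $w^{k-1}\le\bar w^{k-1}+\bar w^{k-2}w$. Take $\alpha=4k\eta\bar w^{k-2}$. The bracket in (6) is then at most $16\eta\bar w^{k-1}$. Optimizing $\eta$ and using $\bar w^k=K$ gives $R_T\le2K+8\sqrt{KT/\theta}$.

**The case $\theta>1/2$.** Assume $T\ge K$, and take $\alpha=T^{\theta-1}$ and $\eta=\alpha^{k-1}/(k2^k)$. The most likely action has $w$-value at most $\bar w$. Lemma A.1 therefore gives $w\le\bar w+1/\alpha\le2/\alpha$. Hence $4k\eta w^{k-1}\le\alpha w$, and (6) is $O_\theta(K^{1-\theta}T^\theta)$.

**No magnet.** Here $w\le\bar w+2\eta T$. With $\eta=T^{-k/(k+1)}$ and $K$ fixed, (6) is $O(T^{k/(k+1)})$. Note that $k/(k+1)=1/(2-\theta)$.

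**Entropy.** Take $\alpha=0$ and $\eta=\log T/(4T)$. Lemma A.1 gives $1/x_t(i)\le K\sqrt T$, with increments at most $2\eta K\sqrt T$. Lemma A.2 then gives
$$R_T\le2K+\frac{4T\log K}{\log T}+K\sqrt T\log T.\qquad∎$$

### A.3 Proof of the Lower Bounds of Theorem 3.3

Let $d_t=w_t(1)-w_t(2)$. Then $x_t(1)=P(d_t)$ for a decreasing function $P$ with values in $(0,1)$. For $d>0$, we have $P(d)\le d^{-k}$ for Tsallis maps and $P(d)\le e^{-d}$ for entropy.

Define
$$\lambda_1=0,\qquad\lambda_{t+1}=\frac{\lambda_t+\eta_t}{1+\eta_t\alpha_t}.$$
By (3), $d_t$ is a weighted sum of the differences $m_s(1)-m_s(2)$ over $1\le s<t$. The weight of round $s$ lies in $[0,\eta_s]$, and the weights sum to $\lambda_t$.

We use the following instance repeatedly. For $\Lambda\ge2$, give the two actions constant losses $1/2+1/\Lambda$ and $1/2$. Then $d_t\le\lambda_t/\Lambda$, so
$$\text{every round with }\lambda_t\le\Lambda\text{ contributes at least }P(1)/\Lambda\text{ to the regret.}\tag{7}$$
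The other rounds contribute nonnegative amounts.

**Arbitrary schedules.** Let $\Lambda=8(4T)^{1-\theta}$ for Tsallis maps and $\Lambda=8\log(4T)$ for entropy. In both cases $P(\Lambda/8)\le1/(4T)$. Call round $t$ *warm* if $\lambda_t\le\Lambda$, and *cold* otherwise.

If at least $T/8$ rounds are warm, (7) gives regret $\Omega(T/\Lambda)$.

Otherwise, give action 2 constant loss $1/4$. Give action 1 loss $1$ in warm rounds and $0$ in cold rounds, so that its total loss is below $T/8$. Round 1 is warm, so afterward either $m(1)\ge3/4$ or $m(2)\le3/8$. Until action 1 is played in a cold round, $m(1)$ is nondecreasing and $m(2)$ is nonincreasing. Up to that time, $d_t\ge\lambda_t/8$.

By a union bound, with probability at least $3/4$ action 1 is never played in a cold round. On that event the learner loses at least $T/4$. Hence $R_T\ge3T/16-T/8=T/16$.

Combining the two cases gives $\Omega(T^\theta)$ for Tsallis maps and $\Omega(T/\log T)$ for entropy. The bound $\Omega(\sqrt T)$ is that of Auer et al. (2002).

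**No magnet, constant stepsize, Tsallis map.** Now $\lambda_t\le\eta T$. If $\eta T\le T^{1/(k+1)}$, then (7) with $\Lambda=T^{1/(k+1)}$ gives $\Omega(T^{k/(k+1)})$. So assume $\eta T>T^{1/(k+1)}$.

Let $T_1=\lfloor T/4\rfloor$. Give action 2 constant loss $1/4$. Give action 1 loss $1/2$ through round $T_1$ and $0$ afterward. Let $T_1+W$ be the first round after $T_1$ in which action 1 is played, capped at $T$.

Put $S_t=\sum_{s\le t}(m_s(1)-m_s(2))$, so that $x_{t+1}(1)=P(\eta S_t)$. The increments of $S_t$ have size at most $1/2$. They are nonnegative before round $T_1+W$, and nonpositive from that round through round $T-1$. Hence $(P(\eta S_t))_{t<T}$ has total variation at most 2, and
$$\sum_{t=1}^{T-1}P(\eta S_t)(S_t-S_{t-1})\ \ge\ \int_0^{S_{T-1}}P(\eta s)\,ds-1\ \ge\ \min(S_{T-1},0)-1 .$$
Adding $\sum_{t=0}^{T-1}m_t(2)$ to both sides gives
$$\sum_{t\le T}\langle x_t,m_{t-1}\rangle\ \ge\ \min_a\sum_{t=0}^{T-1}m_t(a)-1\ \ge\ \min\Big(\frac{T_1+W}2,\frac T4\Big)-1 .$$
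Action 1 has total loss $T_1/2$, so (4) yields $R_T\ge\mathbb E\min(W/2,T/8)-3$.

With probability $1/2$, action 2 is played in round 1. In that case $x_t(1)\le(\eta T_1/8)^{-k}$ for $T_1<t\le T_1+W$. A union bound then gives, with conditional probability at least $1/2$,
$$W\ge\min\big(T-T_1,\ \lfloor(\eta T_1/8)^k/2\rfloor\big)=\Omega(T^{k/(k+1)}).\qquad∎$$

### A.4 Proof of Proposition 3.4

Suppose $\lambda_t<8\log t$ for infinitely many $t$. For each such $t$, take the instance in (7) with $\Lambda=8\log t$ and add an opponent whose action has no effect. Then $\operatorname{gap}(z_t)\ge P(1)/(8\log t)$.

Suppose instead that $\lambda_t\ge8\log t$ for all large $t$. In the stated game, consider the sequence of plays
$$(2,2),\ (1,2),\ (1,2),\ (1,1),\ (1,1),\ \dots$$
Along it, from round 3 on, both players have $m_t(2)\ge3/4$ and $m_t(1)\le1/2$. By (3), each plays action 2 in round $t$ with probability at most
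$$\exp\big(\tfrac54(\eta_1+\eta_2)-\lambda_t/4\big),$$
which is summable. Every step of the sequence has positive probability, so the whole infinite sequence does too. Along it, $z_t$ tends to the pure profile $(1,1)$, whose gap is $1/2$.

Finally, let $\eta_t$ and $\alpha_t$ be proportional to $1/\sqrt t$. Each round $s\in[t/2,t)$ then has weight $\Omega(t^{-1/2})$ in $\lambda_t$. So $\lambda_t=\Omega(\sqrt t)$, and the second case applies. ∎

## B Proofs for Trees

### B.1 Proof of Lemma 3.5

For a single decision point, the bracket equals $m_{t-1}+(m_t-m_{t-1})/(\beta x_t)$, and (5) proves the claim.

For a tree, drop the index $t$. Let $\sigma_1,\dots,\sigma_q=\sigma$ be the path to $\sigma$, with decision points $h_1,\dots,h_q$. Define
$$S_j=L(\sigma)\prod_{i=j}^{q-1}\mathbf 1\{M(\sigma_i)=h_{i+1}\}\quad(1\le j\le q),\qquad S_{q+1}=0 .$$
Then $m(\sigma)=S_1$ and
$$m(\sigma)+U(M,x)(\sigma)=\sum_{j=1}^q\frac{S_j-S_{j+1}}{x(\sigma_j)} .$$

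Evaluate $S_j$ before the episode, and let $\Delta_j$ be its change during the episode. Only visited sequences are overwritten, so
$$\begin{aligned}\Delta_j-\Delta_{j+1}&=\mathbf 1\{h_{j+1}\text{ visited}\}\,S_{j+1}-\mathbf 1\{\sigma_j\text{ played}\}\,S_j\qquad(j<q),\\ \Delta_q&=Y\,\mathbf 1\{\text{the episode ends right after }\sigma\}-\mathbf 1\{\sigma\text{ played}\}\,S_q .\end{aligned}$$
Divide by $x(\sigma_j)$ and take expectations. The first line gives $c(h_{j+1})S_{j+1}-c(h_j)S_j$, and the second gives $\ell(\sigma)-c(h_q)S_q$. Since $c(h_1)=1$, these sum to $\ell(\sigma)-S_1$.

Thus the expected change of $m+U$ at fixed $x$ is $\ell_t-m_{t-1}$, which is the claim. ∎

### B.2 Sensitivity of a Log-Barrier Step

**Lemma B.1.** *Let $x\to x'$ be a log-barrier step with $\alpha=0$ and model $M$. Put $g=1/x'-1/x$, with $g(\varnothing)=0$. For every $v\in\mathcal X$,*
$$\sum_\sigma v(\sigma)|g(\sigma)|\le H\eta,\qquad\sum_\sigma v(\sigma)L(\sigma)|g(\operatorname{cut}\sigma)|\le H^2\eta .$$

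*Proof.* By linearity we may take $v$ to be a pure plan.

Condition (1) reads $\eta m-g\perp\mathcal X$. So the sum of $\eta m-g$ over a pure continuation plan at $h$ does not depend on the plan. Call this sum $V(h)$. For each $\sigma=(h,a)$,
$$V(h)=\eta\,m(\sigma)-g(\sigma)+\sum_{h'\text{ child of }\sigma}V(h').\tag{8}$$
The sign of $g$ is that of $x-x'$. The flow constraints therefore give:

(∗) If $g(\sigma)$ satisfies one of the relations $>0$, $\ge0$, $<0$, $\le0$, then $\sigma$ extends to a continuation plan on which $g$ satisfies that relation everywhere.

*Inactive $h$.* Here $m$ vanishes at and below $h$. By (∗), every $g(h,a)$ has the sign of $-V(h)$. By the flow constraint, so does $g(p(h))$. Repeating this below $h$ shows that $g$ has that one sign on the whole subtree. Consequently, $|V(h)|$ is the sum of $|g|$ over any continuation plan at $h$. Moreover,
$$|g(p(h))|=\sum_a\frac{x(h,a)}{x(p(h))}\,\frac{x'(h,a)}{x'(p(h))}\,|g(h,a)|\le|V(h)|.\tag{9}$$

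*Active $h$.* We claim that $0\le V(h)\le\eta$. Suppose $V(h)>\eta$. By (∗), every $g(h,a)$ is negative. So $h$ is not the root, and $g(p(h))<0$. The other children of $p(h)$ are inactive and hence have $V>0$. By (8), the parent decision point also has $V>\eta$. Iterating reaches the root, a contradiction. The case $V(h)<0$ is symmetric, using $m(p(h))=0$.

*The first bound.* For active $\sigma=(h,a)$, the sign information gives
$$|g(\sigma)|+\sum_{h'\text{ inactive child}}|V(h')|=\Big|\,g(\sigma)-\sum_{h'\text{ inactive child}}V(h')\Big| .$$
By (8), the right side is either $|\eta L(\sigma)-V(h)|$ or $|V(M(\sigma))-V(h)|$. Both are at most $\eta$. The plan $v$ consists of at most $H$ active sequences and continuation plans at their inactive children. This proves the first bound.

*The second bound.* Take an inactive $\sigma$ in $v$ with $L(\sigma)>0$. Let $h$ be the child of $\operatorname{cut}(\sigma)$ on the path to $\sigma$. Then $h$ is inactive and is reached by $v$. It also determines $\sigma$, by following $v$ and $M$ from $h$. By (9), the second sum is at most $\sum|V(h)|$ over the inactive $h$ reached by $v$. This counts $|g|$ at each sequence of $v$ at most $H$ times. ∎

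### B.3 Proof of Theorem 3.6

Replace the comparator $v_0$ by $v=(1-1/T)v_0+x_1/T$. This costs at most 1, and it ensures $B_\psi(v;x_1)\le N\log T$.

Write $x=x_t$ and $x'=x_{t+1}$. Since $x-x'=xx'g$, Lemma B.1 applied to $x'$ gives $\langle m_t,x-x'\rangle\le H\eta$. With (2), we obtain
$$\sum_t\langle m_t,x_t-v\rangle\le\frac{N\log T}\eta+H\eta T .$$

Let $G(M,x)=\langle x-v,U(M,x)\rangle$. By Lemma 3.5,
$$\mathbb E\sum_t\langle\ell_t-m_t,x_t-v\rangle=\mathbb E\Big[G(M_T,x_{T+1})-G(M_0,x_1)+\sum_t\big(G(M_t,x_t)-G(M_t,x_{t+1})\big)\Big].$$
The first term is at most $2N$. The second is at most $2\sum v/x_1$, which equals $2N$ because $1/x_1\perp\mathcal X$.

For the last sum, fix $M=M_t$. By Lemma B.1, $\langle v,U(M,\cdot)\rangle$ changes by at most $(2H+H^2)\eta$ from $x$ to $x'$. With $\tau=\operatorname{cut}(\sigma)$, we also have
$$\Big|\frac{x'(\sigma)}{x'(\tau)}-\frac{x(\sigma)}{x(\tau)}\Big|=x'(\sigma)\,\Big|g(\tau)-\frac{x(\sigma)}{x(\tau)}\,g(\sigma)\Big|\le x'(\sigma)\big(|g(\tau)|+|g(\sigma)|\big).$$
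So $\langle x,U(M,x)\rangle$ changes by at most $(H+H^2)\eta$. Altogether,
$$R_T\le\frac{N\log T}\eta+6H^2\eta T+4N+1 ,$$
and the stated $\eta$ gives the theorem. ∎

## C Proof of Theorem 3.7

Stack the vectors of the two players, and let $F(z)$ be their true loss vectors at $z$. Then $F\ge0$ and $\langle F(z),v\rangle+\langle F(v),z\rangle=2$ on $\mathcal Z$. It follows that
$$\langle F(z)-F(z'),z-z'\rangle=0,\qquad\langle F(z)-F(z'),v\rangle=\langle F(v),z'-z\rangle.\tag{10}$$
Both $\langle F(z),v\rangle$ and $\langle m_t,v\rangle$ lie in $[0,2]$. Also, $\operatorname{gap}(z)=\max_v\langle F(z),z-v\rangle$.

Put
$$\gamma_t=\eta_t\alpha_t=\frac{\kappa\sqrt N}{n_t},\qquad\varepsilon_t=\kappa\sqrt{N^3/n_t}\le\frac1\kappa .$$
Then $\sqrt N\eta_t^2=\gamma_t\varepsilon_t$, $\alpha_t\le1/(\kappa N)$ and $\eta_t\le\kappa^{-2}$. We take $\kappa\ge12$ and fix it in Step 4. Until then, $O(\cdot)$ hides absolute constants that do not depend on $\kappa$.

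**Step 1: a reference trajectory.** Let $u_0=u_1$ solve $F(u)+\alpha_0\nabla\psi(u)\perp\mathcal Z$. Define $u_{t+1}$ from $u_t$ by (1), with $F(u_{t+1})$ in place of $m_t$. Each of these points exists and is positive, being the saddle point of a convex-concave problem with a barrier. With $a_t=u_{t+1}/u_t-1$, we have for all $t\ge0$
$$\frac{a_t}{\eta_tu_{t+1}}+F(u_{t+1})-\frac{\alpha_t}{u_{t+1}}\perp\mathcal Z.\tag{11}$$

We claim that $\|a_t\|_2\le\gamma_t/4$. This holds for $a_0=0$. For $t\ge1$, subtract (11) at $t-1$ from (11) at $t$, and pair the result with $u_{t+1}-u_t=u_ta_t$. The terms in $F$ cancel by (10), leaving
$$(1+\gamma_t)\sum\frac{a_t^2}{1+a_t}=\Big\langle a_t,\ \frac{\eta_t}{\eta_{t-1}}a_{t-1}-\eta_t(\alpha_{t-1}-\alpha_t)\mathbf 1\Big\rangle .$$
The schedule satisfies $\eta_t(\alpha_{t-1}-\alpha_t)\le\gamma_t/(2n_t)=\gamma_t^2/(2\kappa\sqrt N)$. The induction hypothesis and Cauchy–Schwarz now give
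$$(1+\gamma_t)\frac{\|a_t\|_2}{1+\|a_t\|_2}\ \le\ \frac{\gamma_t}4+\frac{\gamma_t^2}\kappa\ \le\ (1+\gamma_t)\frac{\gamma_t/4}{1+\gamma_t/4},$$
which proves the claim.

Every coordinate of $\alpha_t-a_t/\eta_t$ therefore lies in $[0,2\alpha_t]$. By (11),
$$\operatorname{gap}(u_{t+1})=\max_v\sum\Big(\alpha_t-\frac{a_t}{\eta_t}\Big)\Big(1-\frac v{u_{t+1}}\Big)\le2N\alpha_t.\tag{12}$$

**Step 2: one step of the algorithm.** Drop the index $t$, and use primes for $t+1$. Let $b=z'/z-1$. Condition (1) reads
$$b/z'+\eta m-\gamma/z'\perp\mathcal Z.\tag{13}$$
Pairing this with $z'-z=zb$ gives
$$\sum\frac{b^2}{1+b}=-\eta\langle mz,b\rangle+\gamma\sum\frac b{1+b}\le(2\eta+\gamma\sqrt N)\|b\|_2\le3\eta\|b\|_2 .$$
Hence $\|b\|_2\le4\eta$. Step 1 gives $\|a\|_2\le\gamma/4\le\eta$.

Put $r=u/z$ and $\phi(r)=r-1-\log r$, and define
$$D=B_\psi(u;z)=\sum\phi(r),\qquad j=\frac{(r'-1)^2}{r'},\qquad J=\sum j .$$
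We have $J\ge D'$, because $j=\phi(r')+\phi(1/r')$. Coordinatewise, $|r'-1|\le j+\sqrt j$. Therefore
$$\|r'-1\|_\infty\le2(1+J),\qquad\|r'-1\|_1\le2\sqrt N\,(1+J).\tag{14}$$

The function $\phi$ is convex in $\log r$, and $r'/r=(1+a)/(1+b)$. Thus
$$D'-D\le\sum(r'-1)\log\frac{1+a}{1+b}\le\sum(r'-1)(a-b)+O(\eta^2)(1+J).$$
Subtract (13) from $\eta$ times (11), and pair the result with $u'-z'$. This yields the identity
$$\sum(r'-1)(a-b)=\sum aj-\gamma J+\eta\,\langle m-F(u'),u'-z'\rangle .$$
Here $\sum aj\le\gamma J/4$. By (10), we may replace $F(u')$ by $F(z')$. Removing the primes from the inner product then changes it by $O(\|a\|_\infty+\|b\|_\infty)=O(\eta)$, by (10) and the bounds stated after it. We conclude that
$$D'\le D-\tfrac34\gamma J+\eta\,\langle m-F(z),u-z\rangle+O(\eta^2)(1+J).\tag{15}$$

**Step 3: removing the bias.** Let $\omega(M,z)=z\,U(M,z)\in[0,2]^N$, and set
$$\Xi_t=\langle U(M_{t-1},z_t),u_t-z_t\rangle=\langle\omega(M_{t-1},z_t),r_t-1\rangle,\qquad\Phi_t=D_t+\eta_t\Xi_t .$$
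The vector $u_t-z_t$ is determined before episode $t$. Lemma 3.5, applied to each player, gives
$$\mathbb E_t\langle m-F(z),u-z\rangle=\Xi_t-\mathbb E_t\langle\omega(M_t,z),r-1\rangle .$$

We compare the last inner product with $\Xi_{t+1}=\langle\omega(M_t,z'),r'-1\rangle$. Since $|r'-r|=r'|a-b|/(1+a)$, inequality (14) gives $\|r'-r\|_1=O(\sqrt N\eta)(1+J)$. The vector $\omega$ depends on $z$ only through the ratios $z(\sigma)/z(\operatorname{cut}\sigma)\le1$, so $\|\omega(M_t,z')-\omega(M_t,z)\|_\infty=O(\eta)$. Using (14) again,
$$\big|\Xi_{t+1}-\langle\omega(M_t,z),r-1\rangle\big|=O(\sqrt N\eta)(1+J).$$
The change in stepsize contributes
$$(\eta_t-\eta_{t+1})|\Xi_{t+1}|\le\frac{\eta_t}{n_t}\cdot4\sqrt N(1+J)=O(\eta^2)(1+J).$$

For each $t$, all these variables are bounded, because $\|a\|_2$ and $\|b\|_2$ are small at every step. Combine the estimates with (15) and $\sqrt N\eta^2=\gamma\varepsilon$. For an absolute constant $C_0$,
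$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\tfrac34\gamma_t\,\mathbb EJ+C_0\gamma_t\varepsilon_t(1+\mathbb EJ).\tag{16}$$

**Step 4: solving the recursion.** Fix $\kappa=\max(12,4C_0)$.

For $|s|\le1/2$, we have $\sup_{r>0}[s(r-1)-\phi(r)]=-s-\log(1-s)\le s^2$. Taking $s=\pm4\eta_t$ gives
$$|\eta_t\Xi_t|\le2\eta_t\|r_t-1\|_1\le D_t/2+8N\eta_t^2\le D_t/2+\varepsilon_t .$$
Hence
$$D_t/2-\varepsilon_t\le\Phi_t\le3D_t/2+\varepsilon_t.\tag{17}$$
Since $C_0\varepsilon_t\le1/4$ and $J\ge D_{t+1}$, inequalities (16) and (17) imply
$$(1+\gamma_t/3)\,\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+C_1\gamma_t\varepsilon_t,\qquad C_1=C_0+1 .$$

For the initial value, convexity and the definition of $u_1$ give
$$D_1=\psi(u_1)-\psi(z_1)\le\frac{\langle F(u_1),z_1-u_1\rangle}{\alpha_0}\le\kappa N,$$
so $\Phi_1\le2\kappa N$. We also have $\varepsilon_t/\varepsilon_{t+1}\le1+\gamma_t/12$. Induction now yields
$$\mathbb E\Phi_t\ \le\ 6C_1\varepsilon_t+2\kappa N\prod_{s=1}^{t-1}(1+\gamma_s/3)^{-1}\ \le\ 6C_1\varepsilon_t+2\kappa N\,(n_1/n_t)^{\kappa\sqrt N/6}.$$
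If $n_t\ge2n_1$, the last term is $O(\sqrt{n_1/n_t})$, because $N\,2^{-\kappa\sqrt N/6}$ is bounded in $N$. By (17), we then have $\mathbb ED_t=O(\sqrt{N^3/n_t})$.

**Step 5: bounding the gap.** Let $\delta=\max_\sigma\big(1-z_t(\sigma)/u_t(\sigma)\big)_+$. For $r\ge1$ we have $\phi(r)\ge(1-1/r)^2/2$, so $\delta\le\sqrt{2D_t}$. Since $z_t\ge(1-\delta)u_t$, the flow constraints give $z_t=(1-\delta)u_t+\delta v$ for some $v\in\mathcal Z$. Convexity of the gap and (12) imply
$$\operatorname{gap}(z_t)\le2N\alpha_{t-1}+\sqrt{2D_t}.$$
As $N\alpha_{t-1}=(N^3/n_{t-1})^{1/4}$, this proves the theorem when $n_t\ge2n_1$. Otherwise $t=O(N^3)$, and the theorem follows from $\operatorname{gap}\le1$. ∎
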